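\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A short proof of asymptotic tracking over homomorphically encrypted data with finite modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Feng and Kim, by which a linear process under an encrypted controller with integer coefficients tracks a dynamic reference asymptotically, although the modulus is finite. We give a short proof based on a symmetry. For fixed quantization errors, the whole closed loop, including the nonlinear algorithm in the actuator, is invariant under subtraction of the steady-state motion. Hence the reference may be taken to be zero, and one linear estimate then yields both exact restoration of the control input and tracking. The control scheme is unchanged, and a factor $2$ in the bound on the modulus is lowered to $\sqrt2$. We assume three initial conditions that the original proof uses implicitly. Examples show that none can be dropped, and we give an initialization that meets all three without enlarging the modulus. The same proof covers the scheme with a bounded internal state.
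\end{abstract}

\section{Introduction}

A control system that delegates its computation to a cloud server exposes its signals to the owner of that server. Homomorphic encryption (HE) removes this exposure by letting the server evaluate the control law on ciphertexts \cite{kogiso,darup}.

Since plaintexts are residues modulo a fixed integer $q$, an encrypted dynamic controller is prone to overflow. Known remedies include re-encryption \cite{kogiso}, periodic reset \cite{murguia} and integer coefficients \cite{cheon,kimtac}. Asymptotic convergence adds a difficulty. The quantization step has to tend to zero \cite{brockett,kimcdc}, so the integer that represents the control input is in general unbounded.

Feng and Kim \cite[Theorem~1]{fengkim} showed that a finite modulus nevertheless suffices for tracking a reference generated by a linear exosystem. Their proof, the only one we know of, has three parts:
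\begin{enumerate}
\item[1)] a lemma that represents the unbounded input by its past values and a stacked vector built from three error signals;
\item[2)] an appendix that bounds those error signals;
\item[3)] an induction on the memory of the actuator that combines 1) and 2).
\end{enumerate}

This paper proves the theorem by removing the reference. We write the encrypted loop as a recursion over the real numbers and observe that subtracting the steady-state motion turns it into the same recursion with zero reference. This holds for every $q$, whether or not overflow occurs later. With zero reference the scaled input of the linear loop is bounded, so that loop already satisfies the equation of the actuator. The representation in 1) and the induction in 3) are no longer needed, and 2) becomes a single estimate.

The statement in \cite{fengkim} leaves open the size of the two initial estimation errors and the initial memory of the actuator. Its proof uses one condition on each, and the statement fails if any of them is omitted. We record these conditions as Assumption~\ref{ass}. Nothing else is added.

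The control schemes, the constant $C_{p,e}$ and the use of the Cayley--Hamilton theorem are due to \cite{fengkim}. Subtracting the steady state from a linear loop is classical in output regulation \cite{francis}. Recovering a signal from its residues by differencing or prediction is known in modulo sampling \cite{bhandari,romanov}. Our contribution is the observation that the classical subtraction passes through the modular algorithm of the actuator, and the proof that results.

Section 2 sets up the problem. Section 3 contains the proof and its extension to the scheme with a bounded internal state. Section 4 gives examples, and Section 5 concludes.

\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms and for the matrix norms they induce, $\rho(\cdot)$ for the spectral radius, and $[a;b]$ for stacked column vectors. The floor $\lfloor\cdot\rfloor$ and the residue $\bmod\ q$, with values in $\mathbb Z_q=\{0,\dots,q-1\}$, act entrywise. The quantizer $Q$ rounds each entry to the nearest integer, with ties away from zero, so that $\|x-Q(x)\|_\infty\le1/2$.

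\section{Problem formulation}

\subsection{Preliminaries of additively homomorphic encryption}

The cryptosystem has maps $\mathbf{Enc}$ and $\mathbf{Dec}$ and operations $\oplus$ and $\cdot$ on ciphertexts. For vectors $x$ and matrices $H$ over $\mathbb Z_q$, they satisfy $\mathbf{Dec}(\mathbf{Enc}(x))=x$ and
\begin{equation}\label{he}
\mathbf{Dec}(\mathbf c_1\oplus\mathbf c_2)=\mathbf{Dec}(\mathbf c_1)+\mathbf{Dec}(\mathbf c_2)\bmod q,
\qquad
\mathbf{Dec}(H\cdot\mathbf c)=H\,\mathbf{Dec}(\mathbf c)\bmod q .
\end{equation}

\subsection{Tracking control of a dynamic reference}

The process and the reference are
\begin{equation}\label{process}
x_p(k+1)=Ax_p(k)+Bu_a(k),\qquad y_p(k)=Cx_p(k),\qquad v_p(k+1)=Sv_p(k),
\end{equation}
in which $x_p\in\mathbb R^n$, $y_p,v_p\in\mathbb R^v$, and $u_a\in\mathbb R^w$ is the input applied by the actuator. All matrices are rational, $\|x_p(0)\|_\infty\le C_{x_p(0)}$ and $\|v_p(0)\|_\infty\le C_{v_p(0)}$. As in \cite{fengkim}, matrices $\Gamma$ and $V$ are given that solve the regulator equations
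\begin{equation}\label{reg}
\Gamma S=A\Gamma+BV,\qquad C\Gamma=I_v .
\end{equation}

The quantization step is $l(k)=l(0)\gamma^k$ with $l(0)>0$. A bar on a signal denotes division by this step, as in $\bar u(k)=u(k)/l(k)$. With $G:=V-K\Gamma$, the quantized controller is
\begin{subequations}\label{ctrl}
\begin{align}
\hat x(k+1)&=(A-LC)\hat x(k)+Bu(k)+l(k)LQ(\bar y_p(k)),\\
\hat v(k+1)&=S\hat v(k)+l(k)Q(S\bar e_v(k)),\qquad e_v:=v_p-\hat v,\label{ctrlb}\\
u(k)&=K\hat x(k)+G\hat v(k).
\end{align}
\end{subequations}
The gains $K,L$, the zooming-in factor $\gamma$ and a scale $s\in(0,1)$ satisfy the design conditions of \cite{fengkim}:
\begin{equation}\label{design}
\begin{gathered}
\max\{\rho(A+BK),\rho(A-LC)\}<\gamma<1,\\
\frac{A-LC}{\gamma},\ \frac{sB}{\gamma},\ \frac{sL}{\gamma},\ \frac S\gamma,\ \frac s\gamma,\ \frac Ks,\ \frac Gs,\ \frac{s\hat x(0)}{l(0)},\ \frac{s\hat v(0)}{l(0)}\quad\text{have integer entries.}
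\end{gathered}
\end{equation}

\begin{remark}
Such parameters exist, for instance, if $(A,B)$ is controllable and $(A,C)$ is observable. Take rational deadbeat gains, zero initial estimates, $s=1/N$ and $\gamma=1/N^2$, where $N\ge2$ is a common denominator of $A-LC$, $B$, $L$, $S$, $K$ and $G$. The results below hold for every choice satisfying \eqref{design}.
\end{remark}

\subsection{Overflow issue and control objectives}

The actuator will receive only $\bar u(k)\bmod q$, whereas $\bar u(k)$ is in general unbounded because $l(k)\to0$. The objectives are to restore the input, meaning $u_a(k)=u(k)$ for all $k$, and to achieve $y_p(k)-v_p(k)\to0$, with one finite $q$.

\section{Encrypted tracking control}

\subsection{Encrypted controller and finite modulus}

We first recall the scheme of \cite{fengkim}.

\medskip\noindent\textbf{Encrypted controller:}
In the variables $\tilde x=s\hat x/l$ and $\tilde v=s\hat v/l$, the controller \eqref{ctrl} is the integer recursion
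\begin{equation}\label{int}
\begin{aligned}
\tilde x(k+1)&=\tfrac{A-LC}{\gamma}\tilde x(k)+\tfrac{sB}{\gamma}\bar u(k)+\tfrac{sL}{\gamma}Q(\bar y_p(k)),\\
\tilde v(k+1)&=\tfrac S\gamma\tilde v(k)+\tfrac s\gamma Q(S\bar e_v(k)),\qquad
\bar u(k)=\tfrac Ks\tilde x(k)+\tfrac Gs\tilde v(k).
\end{aligned}
\end{equation}
The server runs \eqref{int} with $\oplus$ and $\cdot$, using the matrices reduced modulo $q$ and the encrypted residues of the initial state and of the quantizer outputs. By \eqref{he}, its output $\bar{\mathbf u}(k)$ satisfies $\mathbf{Dec}(\bar{\mathbf u}(k))=\bar u(k)\bmod q$.

\medskip\noindent\textbf{Algorithm on the actuator side:}
Write $\det(\lambda I_v-S/\gamma)=\sum_{j=0}^vc_j\lambda^j$, so that $c_j\in\mathbb Z$ and $c_v=1$, and put $\kappa:=\sum_{j=0}^v|c_j|$. The actuator applies $u_a(k)=l(k)\bar u_a(k)$, where
\begin{equation}\label{act}
\bar u_a(k)=\mathbf{Dec}(\bar{\mathbf u}(k))-q\Big\lfloor\frac12+\frac1q\Big(\mathbf{Dec}(\bar{\mathbf u}(k))+\sum_{j=1}^vc_{v-j}\bar u_a(k-j)\Big)\Big\rfloor .
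\end{equation}

The bound on the modulus involves the matrices
\[
A_{cl}:=\frac1\gamma\begin{bmatrix}A+BK&-BK\\0&A-LC\end{bmatrix},\qquad
B_{cl}:=\frac1\gamma\begin{bmatrix}-BG&0\\0&L\end{bmatrix}.
\]
By \eqref{design}, there are $C_\rho$ and $\rho\in(0,1)$ with $\|A_{cl}^k\|\le C_\rho\rho^k$ for all $k\ge0$. For any such pair, the constant of \cite[Appendix]{fengkim} is
\begin{equation}\label{cpe}
C_{p,e}:=C_\rho\max\Big\{\frac{R}{l(0)},\ \frac{\sqrt{2v}\,\|B_{cl}\|}{2\gamma(1-\rho)}\Big\},
\qquad R:=\sqrt{2n}\,\big(C_{x_p(0)}+\|\Gamma\|_\infty C_{v_p(0)}\big).
\end{equation}

\begin{assumption}\label{ass}
The loop is started so that
\begin{enumerate}
\item[(i)] $\|[x_p(0)-\Gamma v_p(0);\,x_p(0)-\hat x(0)]\|\le R$, which holds if $\hat x(0)=0$;
\item[(ii)] $\|\bar e_v(0)\|_\infty\le1/(2\gamma)$;
\item[(iii)] $u_a(k)=u(k)$ for $0\le k<v$.
\end{enumerate}
\end{assumption}

In \cite{fengkim}, (i) and (ii) are used in the Appendix, and a correctly filled memory, as in (iii), is the base of the induction. Remark~\ref{start} shows how to meet all three.

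\medskip\noindent\textbf{Closed loop over the real numbers:}
Put $e_y:=y_p-lQ(\bar y_p)$. By \eqref{ctrlb}, $\gamma\bar e_v(k+1)=S\bar e_v(k)-Q(S\bar e_v(k))$. Thus, by (ii), whatever input is applied,
\begin{equation}\label{err}
\|\bar e_v(k)\|_\infty\le\frac1{2\gamma},\qquad\|\bar e_y(k)\|_\infty\le\frac12\le\frac1{2\gamma}\qquad(k\ge0).
\end{equation}
The right side of \eqref{act} is unchanged when multiples of $q$ are added to the entries of $\mathbf{Dec}(\bar{\mathbf u}(k))$, so this vector may be replaced by $\bar u(k)$. The encrypted loop therefore satisfies
\begin{subequations}\label{loop}
\begin{align}
x_p(k+1)&=Ax_p(k)+Bu_a(k),\label{la}\\
\hat x(k+1)&=A\hat x(k)+Bu(k)+LC(x_p(k)-\hat x(k))-Le_y(k),\label{lb}\\
u(k)&=K\hat x(k)+G(v_p(k)-e_v(k)),\label{lc}\\
\bar u_a(k)&=\bar u(k)-q\Big\lfloor\frac12+\frac1q\Big(\bar u(k)+\sum_{j=1}^vc_{v-j}\bar u_a(k-j)\Big)\Big\rfloor\qquad(k\ge v),\label{ld}
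\end{align}
\end{subequations}
with $u_a(k)=u(k)$ for $k<v$. From now on, we fix the sequences $e_v,e_y$ of the actual run and regard \eqref{loop} as a recursion for real vectors. It has exactly one solution from each initial state $(x_p(0),\hat x(0))$.

The next lemma removes the reference.

\begin{lemma}\label{shift}
Subtracting $(\Gamma v_p,\Gamma v_p,Vv_p,Vv_p)$ from a solution $(x_p,\hat x,u,u_a)$ of \eqref{loop} gives a solution of \eqref{loop} with zero reference and the same $e_v,e_y$.
\end{lemma}

\begin{proof}
Equations \eqref{la}--\eqref{lc} are linear, and by \eqref{reg} and $K\Gamma+G=V$ the subtracted signals solve them with $e_v=e_y=0$. The difference $u_a-u$ does not change. Neither does the argument of the floor in \eqref{ld}, since by the Cayley--Hamilton theorem
\[
\sum_{j=0}^vc_{v-j}\bar v_p(k-j)=\Big(\sum_{i=0}^vc_i(S/\gamma)^i\Big)\bar v_p(k-v)=0.\qedhere
\]
\end{proof}

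We can now state and prove the main result.

\begin{theorem}\label{main}
Consider the process \eqref{process} with the encrypted controller \eqref{int} and the actuator \eqref{act}, under \eqref{reg}, \eqref{design} and Assumption~\ref{ass}. If
\begin{equation}\label{q}
q>2\kappa M,\qquad M:=\sqrt2\,\|K\|_\infty C_{p,e}+\frac{\|V-K\Gamma\|_\infty}{2\gamma},
\end{equation}
then $u_a(k)=u(k)$ and $\|y_p(k)-v_p(k)\|_\infty\le\|C\|_\infty C_{p,e}\,l(0)\gamma^k$ for all $k\ge0$.
\end{theorem}

\begin{proof}
The subtraction in Lemma~\ref{shift} preserves $u_a-u$, the vector in (i) and, as $C\Gamma=I_v$, the tracking error $Cx_p-v_p$. So we may assume $v_p=0$ in \eqref{loop}. By uniqueness, it suffices to solve \eqref{la}--\eqref{lc} with $u_a=u$ and to check \eqref{ld} and the tracking bound for that solution.

For that solution, $\xi:=[x_p;\,x_p-\hat x]/l$ obeys $\xi(k+1)=A_{cl}\xi(k)+B_{cl}[\bar e_v(k);\bar e_y(k)]$. By (i), \eqref{cpe} and \eqref{err},
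\[
\|\xi(k)\|\le C_{p,e}\Big(\rho^k+(1-\rho)\sum_{i=0}^{k-1}\rho^i\Big)=C_{p,e},
\]
which gives the tracking bound. Each entry of $\hat x/l$ is the difference of two entries of $\xi$, so it is at most $\sqrt2\,C_{p,e}$ in absolute value. Hence $\|\bar u(k)\|_\infty\le M$ for all $k$, by \eqref{lc} and \eqref{err}. The parenthesis in \eqref{ld} thus has maximum norm at most $\kappa M<q/2$. The floor is zero, and \eqref{ld} holds.
\end{proof}

\begin{remark}
The condition on $q$ in \cite[Theorem~1]{fengkim} is \eqref{q} with $2$ in place of $\sqrt2$, and so it implies \eqref{q}. In the original coordinates, $\xi$ is the error state of \cite[Appendix]{fengkim}, and we bound it by the same geometric series, which is built into the definition of $C_{p,e}$. The saving comes from translating the actuator along with the process. After that, no unbounded signal has to be represented or followed through the memory.
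\end{remark}

\begin{remark}\label{start}
Assumption~\ref{ass} can be met by starting with a coarse quantizer, in the spirit of zooming out \cite{brockett}. Set $\hat x(0)$, $\hat v(0)$ and the memory of the actuator to zero. Choose $l(0)\ge2\gamma C_{v_p(0)}$ so large that
\[
l(0)\gamma^k>2\max\{\|CA^k\|_\infty C_{x_p(0)},\ \|S^{k+1}\|_\infty C_{v_p(0)}\}\qquad(0\le k<v).
\]
Then (i) and (ii) hold. At the steps $k=0,\dots,v-1$ in turn, $u(k)=u_a(k)=0$ and both quantizers return zero, which gives (iii). Increasing $l(0)$ does not increase $C_{p,e}$, so the same modulus serves. The actuator needs no access to $y_p$ or $v_p$.

One may instead start from a preloaded memory. Suppose that $v_p$ and $l$ are defined from time $-v$ on, and that $\|\bar u_a(k)-V\bar v_p(k)\|_\infty<q/(2\kappa)$ for $-v\le k<0$. Then the two proofs above apply with \eqref{ld} imposed from $k=0$, and (iii) becomes a conclusion.
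\end{remark}

\subsection{The scheme with a bounded internal state}

The state $\bar u_a$ in \eqref{act} is in general unbounded. The second scheme of \cite{fengkim} avoids storing it. The server uses $\oplus$ and $\cdot$ to form a ciphertext $\mathbf m(k)$ of $m(k):=\sum_{j=0}^vc_{v-j}\bar u(k-j)$ modulo $q$, and the actuator computes
\begin{equation}\label{act2}
m_a(k)=\mathbf{Dec}(\mathbf m(k))-q\Big\lfloor\frac12+\frac{\mathbf{Dec}(\mathbf m(k))}q\Big\rfloor,\qquad
u_a(k)=l(k)m_a(k)-\sum_{j=1}^vc_{v-j}\gamma^ju_a(k-j).
\end{equation}
The same argument gives \cite[Proposition~1]{fengkim}.

\begin{proposition}
Theorem~\ref{main} remains true, under the same assumptions, with \eqref{act2} in place of \eqref{act}. Moreover, $m_a(k)=m(k)$ for $k\ge v$.
\end{proposition}

\begin{proof}
Only \eqref{ld} changes. It becomes
\[
\sum_{j=0}^vc_{v-j}\big(\bar u_a(k-j)-\bar u(k-j)\big)=-q\Big\lfloor\frac12+\frac{m(k)}q\Big\rfloor\qquad(k\ge v),
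\]
where both sides equal $m_a(k)-m(k)$. This equation still determines $u_a(k)$, and it is invariant under the subtraction in Lemma~\ref{shift}. The solution with $u_a=u$ satisfies it, because $\|m(k)\|_\infty\le\kappa M<q/2$.
\end{proof}

\section{Numerical example}

The following values are exact. Take $n=w=v=1$ and
\[
A=K=L=0,\qquad B=C=\Gamma=1,\qquad S=V=2,\qquad s=\gamma=\tfrac12,\qquad l(0)=1 .
\]
Then $c_0=-4$, $\kappa=5$ and $M=2$. Both \eqref{q} and the condition in \cite{fengkim} read $q>20$. Initial values and memories not mentioned below are zero.

For $q=21$ and $v_p(0)=1/3$, one has $\bar u(k)=2(4^k+2)/3$ for $k\ge1$, and
\[
\begin{array}{c|cccccc}
k&0&1&2&3&4&5\\\hline
\mathbf{Dec}(\bar{\mathbf u}(k))&0&4&12&2&4&12\\
\bar u_a(k)=\bar u(k)&0&4&12&44&172&684\\
\bar u(k)-V\bar v_p(k)&-2/3&4/3&4/3&4/3&4/3&4/3
\end{array}
\]
The last row is the input after the subtraction in Lemma~\ref{shift}. It is bounded but not an integer, which is why \eqref{loop} is read over the real numbers.

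No part of Assumption~\ref{ass} can be dropped, however large $q$ is.
\begin{itemize}
\item \emph{Without} (iii): the starts $v_p(0)=\hat v(0)=0$ and $v_p(0)=\hat v(0)=2q$ give $\bar u(0)=0$ and $\bar u(0)=4q$. The residues agree, so no fixed initial memory restores both.
\item \emph{Without} (ii): for $v_p(0)=q$, one has $u_a(0)=u(0)=0$, but $\bar u(1)=8q$ and $\bar u_a(1)=0$.
\item \emph{Without} (i): change the data to $A=L=V=1$ and $K=-1$, and take $\hat x(0)=2q$, which does not enter the bound on $q$. Then $\bar u(0)=-2q$ and $\bar u(1)=4q$. Even if $u_a(0)=u(0)$, the floor in \eqref{ld} equals $12$ at $k=1$.
\end{itemize}

\section{Conclusions}

The encrypted tracking loop of Feng and Kim, viewed as a real recursion with fixed quantization errors, is a translate of the same loop with zero reference. Under the initial conditions implicit in their argument, their theorem follows from this symmetry and one estimate for a stable linear system. The proof applies to both of their schemes and requires no larger a modulus.

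\end{document}
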